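# Translating Any Classical Bandit Algorithm to the Structured Setting, and Which Arms Can Be Dropped

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a structured bandit, the mean rewards of $K$ arms are known functions of a hidden parameter. Gupta et al. (2018) proved that their UCB-C algorithm pulls each *competitive* sub-optimal arm $O(\log T)$ times and each non-competitive arm $O(1)$ times. We strengthen this theorem in two ways. First, for arbitrary reward functions, we translate any classical algorithm with polylogarithmic regret, using it as a black box. Up to an additive constant, the translation pulls every arm as often as the classical algorithm would if an oracle restricted it to a *witness set*. This is a subset of the competitive arms, and it can have three elements when all $K$ arms are competitive. Second, for countable or semialgebraic structures with Gaussian rewards, we characterize all sets of arms that can replace the competitive set. For finite structures, and for the competitive and witness sets themselves, we also determine the best coefficient of $\log T$ when all other arms are pulled $O(1)$ times.

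## 1. Introduction

### 1.1 Overview

A classical bandit algorithm returns to every sub-optimal arm about $\log T$ times in $T$ rounds. When the means depend on a common parameter $\theta^*$, some arms can eventually be abandoned. Gupta et al. (2018) call an arm *competitive* if it is optimal for parameters at which the mean of the optimal arm is arbitrarily close to its true value. With $C(\theta^*)$ competitive arms, their main theorem states that UCB-C satisfies

$$\mathbb E[Reg(T)]\le (C(\theta^*)-1)\,O(\log T)+(K-C(\theta^*))\,O(1). \tag{1}$$

Their method, ALGORITHM-C, is intended for any classical algorithm. They prove (1) for UCB, and for Thompson sampling with two arms and binary rewards.

This leaves two questions. Is there a translation that provably works for every good classical algorithm? And which sets of arms can take the place of the competitive set? We address both.

### 1.2 An Illustrative Example

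Suppose the arms are $K\ge3$ dose levels and $\mu_k(\theta)=\theta_1-(k-\theta_2)^2$ with $\theta\in\mathbb R^2$. The response to one dose does not locate the peak, so $C(\theta^*)=K$ and (1) drops no arm.

However, a dose that is not best is beaten by an adjacent dose. Our translation therefore runs a classical algorithm on at most three arms and pulls the others $O(1)$ times. The responses to any two doses determine $\theta$, and our characterization shows that two arms suffice while one does not.

### 1.3 Main Contributions and Organization

**1. A black-box translation with constant overhead.** Section 4 introduces ALGORITHM-W. Section 5 defines the witness set $W(\theta^*)$, which consists of competitive arms and contains the optimal arm. Let $N_j^B(T)$ be the expected number of pulls of arm $j$ when the classical ALGORITHM runs for $T$ rounds on the arm set $B$ alone. It is zero for $j\notin B$.

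**Theorem 1 (Expected pulls).** *Let the reward functions be arbitrary, and let ALGORITHM have polylogarithmic regret on a regular class of reward distributions (Section 2). If the optimal arm is unique, then ALGORITHM-W satisfies*

$$\mathbb E[n_j(T)]=N_j^{W(\theta^*)}(T)+O(1)\qquad\text{for every arm }j.$$

*In particular, if ALGORITHM has logarithmic regret, then (1) holds with $|W(\theta^*)|\le C(\theta^*)$ in place of $C(\theta^*)$.*

**2. The need for a new translation.** ALGORITHM-C violates (1) for some classical algorithms with logarithmic regret (Proposition 1).

**3. The exact limits of dropping arms.** Suppose we prescribe, for each parameter, the arms that may be pulled more than $O(1)$ times. Theorem 3 in Section 6 says when this is achievable and bounds what it costs. Proposition 2 shows that in general no algorithm minimizes the number of such arms at all parameters at once.

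Complete proofs are in the appendices.

## 2. Problem Formulation

The arms are $\mathcal K=\{1,\dots,K\}$. The player knows a set $\Theta$ and arbitrary functions $\mu_j:\Theta\to\mathbb R$, but not $\theta^*\in\Theta$. Arm $j$ yields independent rewards from an unknown distribution $\nu_j\in\mathcal P$ with mean $\mu_j=\mu_j(\theta^*)$.

Let $n_j(T)$ count the pulls of $j$ in $T$ rounds, let $\Delta_j=\max_\ell\mu_\ell-\mu_j$, and let $Reg(T)=\sum_j\Delta_jn_j(T)$. We write $k^*$ for the optimal arm when it is unique. Algorithms do not know $T$. Implied constants may depend on everything except $T$.

**Definition 1 (Regular class).** The class $\mathcal P$ is *regular* if its members are sub-Gaussian with variance proxy $\sigma^2$ and the following hold.

- **(R1)** For $\nu\in\mathcal P$ and all small $a>0$, the distribution proportional to $e^{-ax}\nu(dx)$ is in $\mathcal P$.
- **(R2)** For $\nu,\nu^*\in\mathcal P$, some $\nu'\in\mathcal P$ has a larger mean than $\nu^*$, with $\nu\ll\nu'$ and $\int(d\nu/d\nu')^2d\nu'<\infty$.

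Appendix A shows that the following classes are regular:

- Gaussians of a fixed variance;
- Bernoulli distributions with mean below 1;
- all distributions on $[0,1]$ with mean below 1;
- all distributions with a variance proxy strictly below $\sigma^2$.

The last class covers the model of Gupta et al., by taking $\sigma$ slightly larger than theirs.

A classical ALGORITHM has *polylogarithmic regret on $\mathcal P$* if, on every nonempty set of arms with distributions from $\mathcal P$, its expected regret is $O((\log T)^p)$ for some $p$. We assume nothing else about it. UCB, KL-UCB and Thompson sampling qualify on their usual classes (Auer et al., 2002; Garivier and Cappé, 2011; Agrawal and Goyal, 2013).

## 3. Related Work

**Confidence-based algorithms.** The closest work is Gupta et al. (2018), from which we take the idea of selecting arms using the mean of the best arm. Lattimore and Munos (2014) obtained bounded regret when $C(\theta^*)=1$. Tirinzoni et al. (2020) refined this bound and the logarithmic ones. Each of these results concerns a particular algorithm.

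**Asymptotic optimality.** Graves and Lai (1997) identified the optimal coefficient of $\log T$. It is attained under regularity conditions by Combes et al. (2017), Degenne et al. (2020) and Dong and Ma (2023). Such guarantees allow every arm to be pulled unboundedly often.

For finite $\Theta$, Jun and Zhang (2020) attain this coefficient up to a constant factor, with bounded regret when it vanishes. They also show that a $\log\log T$ term in their bound is unavoidable in general, which is the closest precedent we know for Proposition 2. Theorem 3 concerns the additional requirement that specified arms be pulled $O(1)$ times.

**Unimodal bandits.** Combes and Proutiere (2014) run KL-UCB on the neighbors of a leading arm, and witness sets generalize these neighborhoods. Trinh et al. (2020) analyze the Thompson sampling version, and bound the time spent with a wrong leader by an argument specific to Thompson sampling. Our Lemma 4 gives such a bound for an arbitrary algorithm.

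**Other tools.** Our changes of measure follow Lai and Robbins (1985). Appendix D uses tests in the style of Cover (1973) and Dembo and Peres (1994), and the pattern of exploring, testing and falling back from Lattimore and Szepesvári (2017). The parity argument in Proposition 2 comes from decision-tree complexity (Rivest and Vuillemin, 1976).

## 4. Proposed Algorithm: ALGORITHM-W

**Definition 2 (Witness set).** A set $B\ni k$ is a *witness set for arm $k$ on $\Theta'\subseteq\Theta$* if, at every $\theta\in\Theta'$ where $k$ is sub-optimal, some $j\in B$ has $\mu_j(\theta)>\mu_k(\theta)$.

Let $\Theta_k(y,r)=\{\theta:|\mu_k(\theta)-y|<r\}$. Let $\mathcal C_k(y,r)$ consist of $k$ and all arms that are optimal somewhere in $\Theta_k(y,r)$. This is a witness set for $k$ on $\Theta_k(y,r)$. Let $W_k(y,r)$ be the smallest such witness set contained in $\mathcal C_k(y,r)$, with ties broken in a fixed order.

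The algorithm keeps a *session* for each pair $(k,B)$ with $k\in B$. A session has its own copy of ALGORITHM on $B$, its own record of rewards and its own stage counter. It is resumed where it stopped and is never reset. Put $g_i=\lceil\sqrt i\,\rceil$.

**Step 1: Choosing a session.** On the $m$-th visit to this step, called *sweep $m$*, pull every arm $m^4$ times. Let $k$ have the largest sample mean $y$ in this sweep. Activate the session $(k,W_k(y,1/m))$.

**Step 2: Playing a stage.** Let $(k,B)$ be active, and let $i\ge1$ be its next stage. Let its copy play until the copy has made $2^i$ pulls in total. Then make *top-up* pulls until the record holds at least $i^4$ rewards of $k$ and at least $g_i$ rewards of every other arm in $B$. Top-up rewards are recorded but are not shown to the copy.

**Step 3: Checking the session.** Let $y$ be the mean of the first $i^4$ recorded rewards of $k$. Let $\hat\mu_j$ be the mean of all recorded rewards of $j$. Stage $i$ *passes* if

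$$W_k(y,1/i)=B\qquad\text{and}\qquad\hat\mu_j\le y+g_i^{-1/4}\quad\text{for all }j\in B\setminus\{k\}.$$

If it passes, go to Step 2. Otherwise go to Step 1.

## 5. Regret Analysis and Insights

### 5.1 Witness Arms

As $r$ decreases, $\mathcal C_k(\mu_k,r)$ shrinks and the family of witness sets on $\Theta_k(\mu_k,r)$ grows. Both are finite, so both are constant for small $r$. Let $W_k$ be the resulting value of $W_k(\mu_k,r)$, and put $W(\theta^*)=W_{k^*}$.

The limit of $\mathcal C_{k^*}(\mu_{k^*},r)$ is exactly the competitive set of Gupta et al., so it contains $W(\theta^*)$. Also, $\theta^*\in\Theta_k(\mu_k,r)$ for every $k$. Hence, if $k$ is sub-optimal, $W_k$ contains an arm better than $k$.

### 5.2 Upper Bounds on Regret

Theorem 1 follows from part (a) below by taking expectations.

**Theorem 2.** *Let ALGORITHM have polylogarithmic regret on a regular class $\mathcal P$.*

*(a) If the optimal arm is unique, ALGORITHM-W can be coupled with a run of ALGORITHM on $W(\theta^*)$, with pull counts $\tilde n_j$, so that*
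$$\mathbb E\Big[\sup_T\max_j|n_j(T)-\tilde n_j(T)|\Big]<\infty.$$

*(b) With any number of optimal arms, every sub-optimal arm $j$ satisfies*
$$\mathbb E[n_j(T)]\le\sum_{k\text{ optimal}}N_j^{W_k}(T)+O(1).$$

### 5.3 Proof Sketch

Call the session $(k,B)$ *correct* if $k$ is optimal and $B=W_k$.

**i) Correct sessions rarely fail.** This follows from concentration of sample means.

**ii) Top-ups are rarely needed.** A good classical algorithm must pull each arm on the order of $\log t$ times. We ask for only about $\sqrt{\log t}$ pulls.

**iii) Incorrect sessions rarely pass.** This is the main step. The regret guarantee bounds the probability that a copy favors a wrong arm at time $2^i$ by $2^{-i}\mathrm{poly}(i)$. That is not enough, since passing commits $2^i$ further rounds. We instead apply the guarantee to a different instance, in which a better arm is made slightly worse. Changing measure back gains a factor $e^{-cg_i}$, which makes the cost summable.

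### 5.4 Discussion on Regret Bounds

**Comparison with (1).** Let the rewards have variance proxy $\sigma_0^2$, and take the index $\hat\mu_j+\sqrt{2\alpha\sigma_0^2\log t/n_j}$ of Gupta et al., with $\alpha>2$. Choose $\sigma>\sigma_0$ with $\alpha\sigma_0^2>2\sigma^2$. On distributions with proxy below $\sigma^2$, this UCB algorithm pulls a sub-optimal arm at most $8\alpha\sigma_0^2\log T/\Delta_j^2+O(1)$ times in expectation (Bubeck and Cesa-Bianchi, 2012, Theorem 2.1).

Theorem 1 therefore recovers their coefficient on $W(\theta^*)$ and gives $O(1)$ on all other arms. With a better base algorithm, its leading constant and all its unbounded lower-order terms carry over unchanged.

**Filtering arms is not enough.** ALGORITHM-C lets the base algorithm choose among the arms that are optimal somewhere in a confidence set, or among all arms if that set is empty.

**Proposition 1.** *There are a classical algorithm with logarithmic regret and an instance with $C(\theta^*)=1$ on which ALGORITHM-C has expected regret at least $\log T$.*

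*Proof.* The base algorithm draws an integer $\tau$ with $\Pr(\tau\ge t)=1/t$. It plays the lowest-numbered available arm for $\tau$ rounds and then runs UCB. Since $\mathbb E\min(\tau,T)=\sum_{t\le T}1/t$, its regret is logarithmic.

Let the possible mean vectors be $(0,-1)$ and $(0,1)$, with the second true. Then $C(\theta^*)=1$. Until arm 2 is pulled, the confidence set contains both vectors or neither, so arm 1 stays available. It is pulled at least $\min(\tau,T)$ times. ∎

## 6. Informative Arms: When Do We Get Bounded Pulls?

An arm can expose a mistake without having a higher reward, so sets smaller than witness sets may suffice. In this section rewards are Gaussian with variance $\sigma^2$. Let $M\subseteq\mathbb R^K$ be the set of possible mean vectors, and let $M_1$ contain those with a unique optimal arm $k^*(\mu)$. Write $\mu_A=(\mu_j)_{j\in A}$.

### 6.1 Plans and Their Cores

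A *plan* is a map $S:M\to2^{\mathcal K}$ with $S(\mu)=\mathcal K$ for $\mu\notin M_1$. An algorithm *respects* $S$ if, at every $\mu\in M$, its expected regret is $O(\log T)$ and $\mathbb E_\mu[n_j(T)]=O(1)$ for all $j\notin S(\mu)$. In this language, Gupta et al. show that UCB-C respects the plan of competitive arms.

**Definition 3 (Core).** A set $A$ is *stable at $\mu$* if $A\subseteq S(\lambda)$ for every $\lambda\in M$ with $\lambda_A=\mu_A$. Unions of stable sets are stable. The *core* $S^\circ(\mu)\subseteq S(\mu)$ is the largest stable set at $\mu$.

For weights $\eta\ge0$ on a set of arms, write $\|u\|_\eta^2=\sum_j\eta_ju_j^2/(2\sigma^2)$. For $\mu\in M_1$ and $k=k^*(\mu)$, the Graves–Lai program restricted to $A$ is

$$c_A(\mu)=\inf_{\eta\in[0,\infty)^A}\Big\{\sum_{j\in A}\eta_j\Delta_j:\ \|\mu-\lambda\|_\eta\ge1\ \text{ for all }\lambda\in M\text{ with }\lambda_k=\mu_k<\max_\ell\lambda_\ell\Big\}.\tag{2}$$

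We set $c_A(\mu)=\infty$ if the program is infeasible or $k\notin A$.

Call $(M,S)$ *tame* if $M$ is countable, or if every set $\{\mu\in M:S(\mu)=A\}$ is semialgebraic. The second case includes the competitive and witness plans for piecewise polynomial reward functions on an interval.

### 6.2 The Characterization

**Theorem 3.**

*(a) For any $M$, an algorithm that respects $S$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E_\mu[Reg(T)]}{\log T}\ge c_{S^\circ(\mu)}(\mu)\qquad\text{for all }\mu\in M_1.$$

*(b) If $(M,S)$ is tame, some algorithm respects $S$ if and only if $c_{S^\circ(\mu)}(\mu)<\infty$ for all $\mu\in M_1$.*

*(c) If $M$ is finite and this condition holds, then for every $\epsilon>0$ some algorithm respects $S$ and has $\limsup_T\mathbb E_\mu[Reg(T)]/\log T\le c_{S^\circ(\mu)}(\mu)+\epsilon$ on all of $M_1$.*

*(d) Suppose $(M,S)$ is tame and, on $M_1$, $S(\mu)$ depends only on the optimal arm and its mean. Then $c_{S^\circ(\mu)}(\mu)=c_{S(\mu)}(\mu)$. If this is finite on $M_1$, some algorithm respects $S$ and has $\mathbb E_\mu[Reg(T)]/\log T\to c_{S(\mu)}(\mu)$ on all of $M_1$.*

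The core appears for the following reason. An algorithm that settles on the arms $A$ at $\mu$ must also do so, with positive probability, at every instance that agrees with $\mu$ on $A$.

### 6.3 Consequences

Let $M$ be countable or semialgebraic.

**The sharp form of (1).** Part (d) applies to the plan $\mathcal C$ of competitive arms, since $\eta_j=2\sigma^2/\Delta_j^2$ for $j\ne k^*$ is feasible. So $c_{\mathcal C(\mu)}(\mu)$ is the best coefficient of $\log T$ in (1) when non-competitive arms are pulled $O(1)$ times.

The same argument applies to the witness plan. It also applies to the $\tilde C(\theta^*)$ arms that are optimal at a parameter where $k^*$ has *exactly* its true mean. Gupta et al. state their lower bound in terms of $\tilde C$ and note that it can be smaller than $C$. On these structures, (1) is achievable with $\tilde C$.

**Linear structures.** Let $\mu_j(\theta)=x_j^\top\theta$ for $\theta\in\mathbb R^d$, with nonzero vectors $x_j$ spanning $\mathbb R^d$. For each arm fix a basis of arms containing it, and let $S(\mu)$ be the basis for $k^*(\mu)$. The means on a basis determine $\mu$ continuously, so (2) is feasible. Thus (1) is achievable with $d$ in place of $C(\theta^*)$. The same reasoning gives two arms in Section 1.2.

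**No smallest plan.** In general one cannot replace the competitive set by a single best set.

**Proposition 2.** *For every $K\ge3$ there is a finite $M=M_1$ with the following properties.*

1. *For each $\mu\in M$, some algorithm with logarithmic regret on $M$ has unbounded expected pulls on at most two arms at $\mu$.*
2. *Every algorithm with logarithmic regret on $M$ has unbounded expected pulls on all $K$ arms at some $\mu\in M$.*

## 7. Concluding Remarks

Any classical algorithm with polylogarithmic regret can be translated to any structure at constant cost, and on tame structures the core determines which arms can be dropped.

The results are asymptotic. Our additive constants are not optimized and can be far larger than those of UCB-C, and we make no claim of computational efficiency. We leave open Theorem 3(b) without tameness, and the exact coefficient for general plans on infinite structures.

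## Appendix A. Regular Classes

The Gaussian, Bernoulli and $[0,1]$ classes are closed under the tilt in (R1). For (R2), shift a Gaussian. In the other two classes take $\nu'=\epsilon\nu+(1-\epsilon)\delta_1$ with $\epsilon$ small, so that $d\nu/d\nu'\le1/\epsilon$.

For the last class, let $\nu$ have proxy $s^2$ and fix $s<s'<\sigma$. The centered log-moment generating function $\psi$ of $\nu$ satisfies $0\le\psi(u)\le s^2u^2/2$ and $\psi''(0)\le s^2$.

*(R1).* The corresponding function for the tilted distribution is
$$\psi_a(u)=\psi(u-a)-\psi(-a)-u\psi'(-a).$$
Choose $u_0>0$ with $\psi''\le s'^2$ on $[-2u_0,2u_0]$. For $a,|u|\le u_0$, Taylor's theorem gives $\psi_a(u)\le s'^2u^2/2$. For $|u|\ge u_0$,
$$\psi_a(u)\le s^2(|u|+a)^2/2+|u\psi'(-a)|\le s'^2u^2/2$$
once $a$ is small.

*(R2).* Take $\nu'=\epsilon\nu+(1-\epsilon)\delta_b$ with $b$ above the mean of $\nu^*$. Let $Z=Y-b$ with $Y\sim\nu$. The centered log-moment generating function of $\nu'$ is
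$$\log(1-\epsilon+\epsilon\,\mathbb Ee^{uZ})-\epsilon u\,\mathbb EZ.$$
It is at most $s^2u^2/2+2|u\,\mathbb EZ|$. This is at most $s'^2u^2/2$ for $|u|\ge u_1$, where $u_1$ does not depend on $\epsilon$. For $|u|\le u_1$, it is at most $\epsilon\,\mathbb E[e^{uZ}-1-uZ]=O(\epsilon u^2)$. So a small $\epsilon$ works. ∎

## Appendix B. Proof for ALGORITHM-W

Give every sweep and every session its own independent reward streams and randomness. Each sweep, and the whole infinite evolution of each session, is then defined whether or not the algorithm reaches it. These objects are mutually independent. Each copy receives fresh rewards, so it is distributed as a stand-alone run of ALGORITHM.

Below, $c>0$ denotes constants that may change from line to line.

**Fact 1 (Maximal Hoeffding inequality).** If $\bar X_n$ is the mean of the first $n$ rewards of a stream of arm $j$, then
$$\Pr(\exists n\ge n_0:|\bar X_n-\mu_j|\ge\epsilon)\le2e^{-n_0\epsilon^2/(2\sigma^2)}.$$

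**Lemma 1.** *For all small $r$, if $|y-\mu_k|\le r/2$, then $W_k(y,r)=W_k$.*

*Proof.* We have $\Theta_k(\mu_k,r/2)\subseteq\Theta_k(y,r)\subseteq\Theta_k(\mu_k,3r/2)$. For small $r$, the two outer sets have the same $\mathcal C_k$ and the same family of witness sets. By monotonicity, so does the middle set. ∎

**Lemma 2.** *The number of failed stages of a correct session has finite moments of all orders.*

*Proof.* Let $i$ be large. By Lemma 1 and the optimality of $k$, stage $i$ passes if $|y-\mu_k|\le1/(2i)$ and $\hat\mu_j-\mu_j\le g_i^{-1/4}/2$ for all $j\in B\setminus\{k\}$. By Fact 1, it fails with probability at most
$$2e^{-i^2/(8\sigma^2)}+2Ke^{-\sqrt{g_i}/(8\sigma^2)}=O(e^{-ci^{1/4}}).$$
Hence the index of the last failed stage has all moments. ∎

**Lemma 3.** *In a correct session, the expected total number of top-ups of sub-optimal arms is finite. If the optimal arm is unique, this also holds for its top-ups.*

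*Proof.* Let $\tilde n_j$ denote the counts of the copy. Fix a sub-optimal $j\in B$. Stage $i$ makes at most $g_i$ top-ups of $j$, and makes none outside the event $E_i=\{\tilde n_j(2^i)<g_i\}$.

By (R2), replace $\nu_j$ by some $\nu'\in\mathcal P$ that makes $j$ the unique best arm, with $\chi=\int(d\nu_j/d\nu')^2d\nu'<\infty$. Write $\Pr'$ for a stand-alone run on this instance. On $E_i$ that run makes more than $2^i-g_i$ sub-optimal pulls. Markov's inequality gives $\Pr'(E_i)\le2^{-i}\mathrm{poly}(i)$.

In a stand-alone run, $E_i$ depends on the rewards of $j$ only through the first $g_i$. By Cauchy–Schwarz,
$$\Pr(E_i)\le\big(\chi^{g_i}\,{\Pr}'(E_i)\big)^{1/2}\le2^{-i/2+o(i)}.$$
Thus $\sum_ig_i\Pr(E_i)<\infty$.

If $k^*$ is unique, Markov's inequality gives $\sum_ii^4\Pr(\tilde n_{k^*}(2^i)<i^4)<\infty$ directly. ∎

**Lemma 4.** *For an incorrect session, $\sum_i2^i\Pr(\text{stage }i\text{ passes})<\infty$.*

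*Proof.* The event $|y-\mu_k|>1/(2i)$ has probability at most $2e^{-i^2/(8\sigma^2)}$, so its contribution to the sum is finite. Work on its complement, with $i$ large. If $B\ne W_k$, the stage fails by Lemma 1.

Otherwise $B=W_k$ and $k$ is sub-optimal. Then $J=\{j\in B:\mu_j>\mu_k\}$ is nonempty. Put $\delta=\min_{j\in J}(\mu_j-\mu_k)$. Passing implies the event
$$H=\{\hat\mu_j\le\mu_j-\delta/2\text{ for all }j\in J\}.$$
Let $G$ be the event that the copy gives at least half of its first $2^i$ pulls to $B\setminus J$.

Outside $G$, some arm of $J$ has at least $2^{i-1}/K$ recorded rewards. Fact 1 gives $\Pr(H\setminus G)\le2Ke^{-c2^i}$.

To bound $\Pr(H\cap G)$, fix $j\in J$. Replace $\nu_j$ by its tilt $\nu'$ from (R1), where $a\le\delta/(2\sigma^2)$ is so small that $\nu'\in\mathcal P$ has mean above $\mu_k$. Let $\Pr'$ be the law of the session on this instance. The new means need not come from any $\theta$, because the guarantee of the copy holds on all of $\mathcal P$.

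All arms of $B\setminus J$ are still sub-optimal, so $\Pr'(G)\le2^{-i}\mathrm{poly}(i)$. Sub-Gaussianity gives
$$\frac{d\nu_j}{d\nu'}(x)\le\exp\big(a(x-\mu_j)+\sigma^2a^2/2\big).$$
The first $i$ stages contain a bounded number of pulls, of which $n\ge g_i$ are pulls of $j$. On $H$, the likelihood ratio of this history is therefore at most
$$\exp\big(n[a(\hat\mu_j-\mu_j)+\sigma^2a^2/2]\big)\le e^{-g_ia\delta/4}.$$
Hence $2^i\Pr(H\cap G)\le\mathrm{poly}(i)\,e^{-a\delta\sqrt i/4}$, which is summable. ∎

**Proof of Theorem 2.** Let $D$ count the sweeps, in the whole infinite sequence, that would activate an incorrect session. For large $m$, sweep $m$ selects a correct session if all its sample means are within $1/(2m)$ of the truth, by Lemma 1. It therefore errs with probability at most $2Ke^{-m^2/(8\sigma^2)}$. Since $D$ is at most the index of the last error, $\mathbb E[2^D]<\infty$.

*Sweeps.* Let $\Phi$ be the total number of failed stages of correct sessions. Any sweep that is followed by another either activates an incorrect session or leads to a failure of a correct one. So there are at most $1+D+\Phi$ sweeps. They use at most $K(1+D+\Phi)^5$ pulls, which is integrable by Lemma 2.

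*Incorrect sessions.* Fix one, and let $P$ be its last passing stage, or $0$ if there is none. Lemma 4 gives $\mathbb E[2^P]<\infty$. Each stage after $P+1$ requires a new activation, so at most $P+1+D$ stages are played. The first $i$ stages use at most $2^i+Ki^4=O(2^i)$ pulls. By independence, the session uses $O(\mathbb E[2^P]\,\mathbb E[2^D])$ pulls in expectation, which is finite.

*Conclusion.* With Lemma 3, these bounds show that a sub-optimal arm receives $O(1)$ expected pulls apart from those made by the copies of correct sessions. Each such copy plays at most $T$ of the first $T$ rounds. This proves (b).

If $k^*$ is unique, there is one correct session, and the total number $X$ of rounds not played by its copy is integrable. By round $T$ the copy has played $t\in[T-X,T]$ rounds. Both $n_j(T)$ and $\tilde n_j(T)$ lie in $[\tilde n_j(t),\tilde n_j(t)+X]$. This proves (a). ∎

## Appendix C. Lower Bounds

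**Proof of Theorem 3(a).** Fix $\mu\in M_1$ and $k=k^*(\mu)$. Let $I$ be the random set of arms pulled infinitely often. Logarithmic regret gives $\Pr_\mu(n_k(T)>T/2)\to1$, so $k\in I$ almost surely.

*The set $I$ lies in the core.* Suppose $\Pr_\mu(I=A)>0$. For some $m$, the event
$$\{I=A,\text{ and each arm outside }A\text{ is pulled at most }m\text{ times}\}$$
has positive probability. It is determined by the algorithm's randomness, the reward streams of $A$, and the first $m$ rewards of each other arm.

If $\lambda\in M$ and $\lambda_A=\mu_A$, the laws of these variables under $\lambda$ and $\mu$ are equivalent. So $\Pr_\lambda(I=A)>0$, which forces $A\subseteq S(\lambda)$. Thus $A$ is stable, and $k\in I\subseteq S^\circ(\mu)$ almost surely.

*The core must supply the information.* Let $\lambda$ appear in the constraints of (2). The log-likelihood ratio of $\mu$ to $\lambda$ after $T$ rounds is $V_T+Z_T$, where
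$$V_T=\sum_jn_j(T)\frac{(\mu_j-\lambda_j)^2}{2\sigma^2}$$
and $Z_T$ is a $\Pr_\mu$-martingale with $\mathbb E_\mu Z_T^2=2\,\mathbb E_\mu V_T$. This is $O(\log T)$ because $\lambda_k=\mu_k$. Hence $Z_T/\log T\to0$ in probability.

Since $k$ is sub-optimal at $\lambda$, for every $\epsilon>0$,
$$\Pr_\mu\big(V_T+Z_T\le(1-\epsilon)\log T,\ n_k(T)>T/2\big)\le T^{1-\epsilon}\Pr_\lambda(n_k(T)>T/2)\to0.$$
Arms outside the core contribute an almost surely bounded amount to $V_T$. So the core contributes at least $(1-2\epsilon)\log T$ with probability tending to one. It follows that
$$\liminf_T\sum_{j\in S^\circ(\mu)}\frac{\mathbb E_\mu[n_j(T)]}{\log T}\cdot\frac{(\mu_j-\lambda_j)^2}{2\sigma^2}\ge1.$$

Take a sequence of horizons attaining the lower limit of $\mathbb E_\mu[Reg(T)]/\log T$. Along a subsequence, $\mathbb E_\mu[n_j(T)]/\log T$ converges to a finite $\eta_j$ for each $j\ne k$. With $\eta_k=0$, the restriction of $\eta$ to the core is feasible in (2). Its cost is at most that lower limit. ∎

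This also proves necessity in Theorem 3(b).

**Proof of Proposition 2.** Let $Q=\{-1,-2\}^{K-1}$. Let $M$ consist of

- the vectors $(0,z)$ with $z\in Q\setminus\{(-2,\dots,-2)\}$, and
- the vectors $\lambda^j$ for $j\ge2$, with first coordinate $0$, $j$-th coordinate $1$, and all others $-2$.

For the first claim, fix $\mu$. If $\mu=(0,z)$, take $A=\{1,j\}$ with $\mu_j=-1$. If $\mu=\lambda^j$, take $A=\{j\}$. In both cases $c_A(\mu)<\infty$. The plan equal to $A$ at $\mu$ and to $\mathcal K$ elsewhere is its own core, so Theorem 3(b) applies.

For the second claim, let $S(\mu)$ be the set of arms with unbounded expected pulls at $\mu$. The algorithm respects $S$. By Theorem 3(a), the core at $\mu=(0,z)$ contains arm 1 and an arm of mean $-1$. Indeed, if it contained no arm of mean $-1$, then $\lambda^j$ would agree with $\mu$ on the core for any $j$ with $\mu_j=-1$, and (2) would be infeasible.

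For each such $\mu$, let $Q_\mu\subseteq Q$ be the subcube of points $z'$ for which $(0,z')$ agrees with $\mu$ on $S^\circ(\mu)$. The union of these subcubes is exactly $Q\setminus\{(-2,\dots,-2)\}$, which has odd size.

By inclusion–exclusion, some intersection of them has odd size. It is a subcube, so it is a single point $z'$. The corresponding cores then cover $\mathcal K$, and by stability each is contained in $S((0,z'))$. ∎

## Appendix D. Upper Bounds in Theorem 3

Assume that $(M,S)$ is tame and that $c_{S^\circ(\mu)}(\mu)<\infty$ on $M_1$.

Call a pair $(k,A)$ with $k\in A$ *valid at $\mu\in M$* if $\mu_A=\mu'_A$ for some $\mu'\in M_1$ with $k^*(\mu')=k$ and $S^\circ(\mu')=A$. A valid pair has three properties:

- $A\subseteq S(\mu)$, by stability.
- Arm $k$ is optimal at $\mu$. Otherwise $\mu$ would make the program for $c_A(\mu')$ infeasible.
- Its *cost* $c_A(\mu')$ is finite and depends only on $k$ and $\mu_A$. It equals $c_A(\mu)$ if $\mu\in M_1$.

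Every $\mu\in M_1$ has the valid pair $(k^*(\mu),S^\circ(\mu))$.

### D.1 Tests

**Lemma 5.** *There are sets $\Lambda_k(x)\subseteq M$, tests $\phi_m^{k,A}:\mathbb R^A\to\{0,1\}$ and set-valued maps $\hat\Lambda_{k,m}$ such that, for every $\mu\in M$:*

1. *For all large $m$, if $\|y-\mu_A\|_\infty\le1/m$, then $\phi_m^{k,A}(y)=1$ exactly when $(k,A)$ is valid at $\mu$.*
2. *For all large $m$, if $|z-\mu_k|\le1/m$, then $\hat\Lambda_{k,m}(z)=\Lambda_k(\mu_k)$.*
3. *If $k$ is sub-optimal at $\mu$, then $\mu\in\Lambda_k(\mu_k)$.*
4. *If $\mu\in M_1$ and $k=k^*(\mu)\in A$, the value of (2) is unchanged when $\lambda$ ranges over $\Lambda_k(\mu_k)$.*

*Proof.* Let $U_k\subseteq M$ be the set of vectors at which $k$ is sub-optimal.

*Countable case.* Put $\Lambda_k(x)=\{\lambda\in U_k:\lambda_k=x\}$, which gives 3 and 4. Enumerate $\{\lambda_A:\lambda\in M\}$, and decode $y$ as the first point within distance $1/m$, or arbitrarily if there is none. Only finitely many points precede $\mu_A$, so for large $m$ the decoder returns $\mu_A$. This gives 1, and with $A=\{k\}$ it gives 2.

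*Semialgebraic case.* By the Tarski–Seidenberg theorem, the set of $\mu_A$ for which $(k,A)$ is valid is semialgebraic. It is thus a finite Boolean combination of closed sets $F$. For large $m$, we have $\mu_A\in F$ exactly when $y$ is within distance $1/m$ of $F$. This gives 1.

We use the following fact (van den Dries, 1998, Chapter 4, §1): for semialgebraic $X\subseteq\mathbb R\times\mathbb R^n$, the fiber of $\overline X$ over $x$ equals the closure of the fiber of $X$ for all but finitely many $x$. Apply it, along coordinate $k$, to the projection of $U_k$ on each $A\ni k$. Let $E_k$ be the finite set of all exceptional values.

Put $\Lambda_k(x)=\{\lambda\in U_k:\lambda_k=x\}$ for $x\in E_k$, and $\Lambda_k(x)=U_k$ otherwise. Let $\hat\Lambda_{k,m}(z)=\Lambda_k(x)$ if a nearest point $x\in E_k$ is within $1/m$ of $z$, and let it be $U_k$ otherwise. Then 2 and 3 hold, and 4 holds when $\mu_k\in E_k$.

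Suppose $\mu_k\notin E_k$, and let $\eta$ be feasible in (2). Put $\eta'_j=(1+\epsilon)\eta_j+\epsilon$ for $j\in A\setminus\{k\}$. We claim that some $\eta'_k$ makes $\eta'$ feasible against all of $U_k$. If not, there are $\lambda^n\in U_k$ with
$$\lambda^n_k\to\mu_k\qquad\text{and}\qquad\sum_{j\in A\setminus\{k\}}\eta'_j(\mu_j-\lambda_j^n)^2<2\sigma^2.$$
The sequence $\lambda^n_A$ is bounded, and a limit point $y$ has $\|\mu-y\|_\eta^2\le1/(1+\epsilon)$. But $y$ lies in the closure of the fiber over $\mu_k$, so $\|\mu-y\|_\eta\ge1$. This contradiction proves the claim. Since $\Delta_k=0$, letting $\epsilon\to0$ gives 4. ∎

### D.2 The Algorithm

Arrange the pairs $(k,A)$ in a cyclic order and start at any of them. Put
$$w_m=m^5-(m-1)^5,\qquad T_m=\lceil\exp(m^5-2m^4)\rceil.$$
An *estimate* in cycle $m$ is a mean of fresh rewards, rounded to the nearest multiple of $1/m$. Rounding makes all choices below measurable. Cycle $m=1,2,\dots$ has three steps.

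**Step 1.** Pull each arm of $A$ $m^3$ times to get an estimate $y$. If $\phi_m^{k,A}(y)=0$, move to the next pair and skip Step 2.

**Step 2.** Pull $k$ another $m^8$ times to get an estimate $z$, and set $\hat\Lambda=\hat\Lambda_{k,m}(z)$. Choose $\eta\in[0,\sqrt m]^A$ to minimize $\sum_j\eta_j(y_k-y_j)$ subject to
$$\|x-\lambda\|_\eta\ge1\quad\text{for all }\lambda\in\hat\Lambda\text{ and all }x\text{ with }\|x-y\|_\infty\le1/m.$$
Take $\eta=0$ if this is infeasible. Pull each $j\in A$ a further $\lceil w_m\eta_j\rceil$ times, and add these rewards to a pool kept across cycles. Let $v_j$ and $\hat\mu_j$ be the counts and means in the pool.

**Step 3.** Play $T_m$ rounds. If Step 2 was executed and $\|\hat\mu-\lambda\|_v^2\ge m^5-m^4$ for all $\lambda\in\hat\Lambda$, *commit* to $k$ for all these rounds. Otherwise give the rounds to a single continuing copy of UCB on $\mathcal K$, which sees only its own rewards.

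### D.3 Analysis

Fix $\mu\in M$. Generate the estimates for all arms and cycles in advance. Give the pool and the UCB copy their own independent reward streams.

Some estimate of cycle $m$ errs by more than $1/m$ with probability at most $4Ke^{-m/(8\sigma^2)}$. Let $L$ be the last such cycle (or $0$) plus a sufficiently large integer constant depending on $\mu$. Then $\Pr(L\ge l)=O(e^{-cl})$.

By Lemma 5, in cycles $m>L$, Step 2 runs only with a valid pair and with $\hat\Lambda=\Lambda_k(\mu_k)$. If $\mu\in M_1$, a valid pair exists, so all these cycles run Step 2 with the same valid pair $(k^*,A_\infty)$.

In cycle $m$ we have $v_j\le2m^6$. For a fixed count vector and $0\le\rho<1$,
$$\mathbb E\exp(\rho\|\hat\mu-\mu\|_v^2)\le(1-\rho)^{-K/2}.$$
Taking $\rho=1-1/u$ and a union bound over count vectors gives
$$\Pr(\|\hat\mu-\mu\|_v^2\ge u)\le(2m^6+1)^Ku^{K/2}e^{1-u}\qquad(u\ge1).\tag{3}$$

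**Steps 1 and 2.** These steps use $\mathrm{poly}(m)$ pulls in cycle $m$. Over the cycles $m\le L$ they therefore use $O(1)$ pulls in expectation.

Consider a cycle $m>L$ with a valid pair of cost $\kappa$. By Lemma 5(4), for each $\epsilon>0$ there is an $\eta^*$ of cost at most $\kappa+\epsilon$ with $\|\mu-\lambda\|_{\eta^*}\ge1$ on $\Lambda_k(\mu_k)$. Every $x$ in Step 2 is within $2/m$ of $\mu_A$, so $\|x-\lambda\|_{\eta^*}\ge1-O(1/m)$. Thus $(1+\epsilon)\eta^*$ is feasible in Step 2 for large $m$. In particular, we can choose the constant in $L$ so that the program is feasible for all $m>L$.

The point $x=\mu_A$ is among the constraints. Also, the estimated and true costs of any candidate $\eta$ differ by at most $2K/\sqrt m$. So the chosen $\eta$ satisfies
$$\|\mu-\lambda\|_\eta\ge1\ \text{ on }\Lambda_k(\mu_k),\qquad\sum_j\eta_j\Delta_j\le\kappa+o(1),\tag{4}$$
with a deterministic $o(1)$ as $m\to\infty$.

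The $m^8$ pulls of $k$ have no regret. Step 1 and the rounding of pull counts cost $O(m^3)=o(w_m)$. Cycle $m$ starts by round $T$ only if $T_{m-1}\le T$, which gives $\sum_{i\le m}w_i=m^5\le(1+o(1))\log T$.

Hence Steps 1 and 2 have expected regret $O(\log T)$ at every $\mu\in M$. On $M_1$ it is at most $(\mathbb E[c_{A_\infty}(\mu)]+o(1))\log T$.

**Wrong commitments.** Let $k$ be sub-optimal and $m$ large. By Lemma 5(2) and 5(3), committing to $k$ requires one of two events:

- $|z-\mu_k|>1/m$, which has probability at most $2e^{-m^6/(8\sigma^2)}$;
- $\|\hat\mu-\mu\|_v^2\ge m^5-m^4$, which has probability at most $\mathrm{poly}(m)\,e^{-m^5+m^4}$ by (3).

Both bounds remain summable after multiplication by $T_m$. Wrong commitments thus use $O(1)$ rounds in expectation.

**The UCB copy.** Its expected regret is $O(\log T)$ at every $\mu\in M$. Now let $\mu\in M_1$ and $m\ge3$. If $L\le\sqrt m$, then (4) gives
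$$\|\mu-\lambda\|_v^2\ge\sum_{L<i\le m}w_i\ge m^5-m^{5/2}\qquad\text{for all }\lambda\in\hat\Lambda.$$
If also $\|\hat\mu-\mu\|_v^2<m$, the triangle inequality gives
$$\|\hat\mu-\lambda\|_v^2\ge m^5-m^{5/2}-2m^3\ge m^5-m^4,$$
and the algorithm commits. By (3) and the tail bound on $L$, cycle $m$ calls the copy with probability $O(e^{-c\sqrt m})$.

This event is independent of the copy's rewards. In its first $T_1+\dots+T_m$ rounds, the copy makes $O(m^5)$ sub-optimal pulls in expectation. Summing over $m$, it makes $O(1)$ such pulls in expectation.

**Proof of (b).** We have shown that the expected regret is $O(\log T)$ on $M$. For $\mu\in M_1$, an arm outside $S(\mu)$ is sub-optimal and lies outside $A_\infty$, so it is pulled $O(1)$ times in expectation. The algorithm therefore respects $S$. Moreover, on $M_1$,
$$\limsup_T\frac{\mathbb E_\mu[Reg(T)]}{\log T}\le\mathbb E_\mu[c_{A_\infty}(\mu)].\tag{5}$$

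**Proof of (c).** Fix a large $m_0$. Before the first cycle, pull every arm $m_0^3$ times. Let $\mu'\in M_1$ be nearest to the sample means, and start at the pair $(k^*(\mu'),S^\circ(\mu'))$. In Step 1, use $\max(m,m_0)$ in place of $m$ for the sample size, the rounding and the test. The proof of (5) is unaffected.

As $m_0\to\infty$, the probability that $\mu'=\mu$ and that the first pair is never rejected tends to one. There are finitely many valid pairs, each of finite cost, so the right side of (5) tends to $c_{S^\circ(\mu)}(\mu)$. Since $M$ is finite, one $m_0$ serves all $\mu\in M_1$.

**Proof of (d).** We first prove the equality of costs, without assuming that they are finite. Let $\mu\in M_1$, $k=k^*(\mu)$ and $A=S(\mu)$. If $c_A(\mu)=\infty$, the cost is also infinite for the subset $S^\circ(\mu)$.

Otherwise $k$ is optimal at every $\lambda\in M$ with $\lambda_A=\mu_A$. Then $S(\lambda)=A$ if $\lambda\in M_1$, and $S(\lambda)=\mathcal K$ if not. So $A$ is stable and $S^\circ(\mu)=S(\mu)$.

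Now suppose the costs are finite on $M_1$. Any pair valid at $\mu\in M_1$ comes from some $\mu'$ with the same optimal arm and the same optimal mean. Its set is therefore $S^\circ(\mu')=S(\mu')=S(\mu)$. Hence $A_\infty=S(\mu)$ almost surely, and (5) matches the lower bound in part (a). ∎
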